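# Private Multi-Task Learning: A Short Proof of the Privacy Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Wu and Smith (2023) train personalized models with client-level privacy by broadcasting noisy averages of sampled client updates. Their main theorem calibrates the noise, and its proof imports the moments accountant for the sampled Gaussian mechanism. In this work, we prove the theorem from first principles, with explicit constants and for every sampling rate. The proof compares two consecutive moments of the likelihood ratio by the mean value theorem. It needs no series expansion, no splitting of integrals, and no amplification theorem. The printed statement is false when $\epsilon$ is much larger than $\log(1/\delta)$, and our calibration also corrects it there. Finally, we derive the accompanying convergence bounds in a few lines each, adding a necessary step-size restriction in the nonconvex case.

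## 1 Introduction

In multi-task learning (MTL), several clients train related models together, and each keeps a model of its own. When the data are sensitive, a client's model should depend freely on that client's data while revealing little about anyone else's. Hu, Wu and Smith (2023), henceforth HWS, achieve this with an algorithm called PMTL. In each of $T$ rounds, a server samples $q$ of the $m$ clients, clips their updates to norm $\gamma$, and adds Gaussian noise of scale $\sigma$ to the average.

Their main result (HWS, Theorem 1) states that, for universal constants $c_1,c_2$, this mechanism is $(\epsilon,\delta)$-differentially private if

$$
\epsilon<c_1\frac{q^2}{m^2}T,\qquad \sigma\ge c_2\frac{\gamma\sqrt{T\log(1/\delta)}}{\epsilon m}. \tag{1}
$$

For $q=m$, it states that $c_2=4$ suffices without the first condition.

The difficulty is to show that sampling at rate $p=q/m$ reduces the privacy cost of a round by a factor $p^2$. HWS take this from Abadi et al. (2016). We obtain it directly. One factor $p$ arises because neighboring output distributions differ only in a mixture component of weight $p$. The other arises from the gradient of their log-likelihood ratio. Our contributions are as follows:

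- We give a **self-contained proof of the privacy theorem** (Section 4.2). Its only substantial step is a first-order recursion for moments.
- We obtain (1) with $c_1=1$ and $c_2=12$, and with $c_2=4$ for $q=m$, whenever $\epsilon\le2\log(1/\delta)$. HWS omit this condition, but we show that **no constants work without a restriction of this kind**. For larger $\epsilon$ we prove a corrected calibration.
- We give short proofs of the two **convergence bounds** (Section 4.3), and show that the nonconvex one needs a restriction on the step size.

## 2 Background and Related Work

**Private personalization.** The billboard model is due to Hsu et al. (2016), and is a standard route to joint differential privacy (Kearns et al., 2014). Besides HWS, Bietti et al. (2022) use it for personalized federated learning. The passage from private broadcasts to private personalized models is the billboard lemma of Hsu et al., whose short argument we repeat.

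**The sampled Gaussian mechanism.** Abadi et al. (2016) bound moments of the likelihood ratio through a binomial expansion. Mironov, Talwar and Zhang (2019) prove a closed-form bound by reducing to one dimension, comparing the two directions of the divergence, splitting an integral, and treating its tail in cases. Steinke (2022) derives a series for general mechanisms and then bounds it. These analyses sample records independently and compare the presence of a record with its absence. PMTL instead samples a set of fixed size and replaces one client's data, so the theorem cited by HWS does not literally apply.

**Fixed-size sampling.** The closest results to our Lemma 1 concern this second setting. Bun et al. (2018) prove a closed-form bound for $p\le1/10$, treating moderate and large likelihood ratios separately. Wang, Balle and Kasiviswanathan (2020) use a binomial expansion and a family of ternary divergences. Birrell et al. (2024) reduce the problem to the pair of mixtures in Lemma 1, then use a Taylor expansion in $p$ with remainder estimates. Bok (2026) reduces the search for the worst such pair to a one-dimensional maximization. These works give sharper constants, larger ranges of moments, or more general mechanisms. We need only the range relevant to (1), where a single argument handles every $p$, every dimension, and both directions.

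**What we borrow.** Multiplying moment bounds across rounds and applying Markov's inequality is standard (Abadi et al., 2016; Bun and Steinke, 2016; Mironov, 2017). Our treatment of $q=m$ is this standard calculation, as in HWS. The sampling coupling is also known (Balle et al., 2018; Birrell et al., 2024). The expression for the gradient of a log Gaussian mixture is Tweedie's formula (see Efron, 2011), and Jia, Polyanskiy and Wu (2023) use bounds on this gradient to compare divergences. Calibrations involving $\epsilon+\log(1/\delta)$ appear in van Dijk et al. (2021), and Balle and Wang (2018) show that the classical Gaussian calibration fails for large $\epsilon$. The part we have not seen elsewhere is the recursion that proves Lemma 1.

## 3 Multi-Task Setup and Privacy Formulation

We first recall the objective (Section 3.1) and then the privacy notions (Section 3.2).

### 3.1 Problem Setup

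Client $k\in[m]$ holds a dataset $D_k$ with empirical loss $l_k$. Given a shared estimate $\widetilde w\in\mathbb R^d$ of the mean model, it minimizes

$$
f_k(w;\widetilde w)=l_k(w)+\frac\lambda2\|w-\widetilde w\|^2 .
$$

Norms are Euclidean. Throughout, $1\le q\le m$, $\epsilon>0$ and $0<\delta<1$, and we write

$$
p=q/m,\qquad \Lambda=\log(1/\delta).
$$

### 3.2 Privacy Formulation

Collections $D=(D_1,\dots,D_m)$ and $D'$ are *$i$-neighbors* if $D_k=D_k'$ for all $k\ne i$.

**Definition 1 (Client-level differential privacy; Dwork et al., 2006).** A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if, for all $i$, all $i$-neighbors $D,D'$ and all events $\mathcal E$,

$$
\Pr(\mathcal M(D)\in\mathcal E)\le e^\epsilon\Pr(\mathcal M(D')\in\mathcal E)+\delta. \tag{2}
$$

**Definition 2 (Billboard privacy; Hsu et al., 2016; HWS).** Suppose each client's output is computed from its own data and a common signal. The algorithm is $(\epsilon,\delta)$-billboard private if, for all $i$ and all $i$-neighbors, the joint output of the clients other than $i$ satisfies (2).

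## 4 A Direct Analysis of PMTL

We describe the mechanism (Section 4.1), then state its privacy guarantee (Section 4.2) and convergence bounds (Section 4.3). Complete proofs are in Appendix A.

### 4.1 Algorithm

Start from a data-independent $\widetilde w^0$. In round $t=0,\dots,T-1$, draw a fresh uniform $q$-subset $S_t\subseteq[m]$ and a fresh $Z_t\sim\mathcal N(0,I_d)$, and broadcast

$$
\widetilde w^{t+1}=\widetilde w^t+\frac1q\sum_{k\in S_t}h_k^t(D_k,\widetilde w^0,\dots,\widetilde w^t)+\sigma Z_t,
\qquad \|h_k^t\|\le\gamma. \tag{3}
$$

Here $h_k^t$ is the clipped local update. It may be any measurable function bounded by $\gamma$, and may use random seeds independent of the data, the sets $S_t$ and the noise. We let $\mathcal M^{1:T}$ output the whole transcript $(\widetilde w^1,\dots,\widetilde w^T)$. Theorem 1 of HWS concerns the special case of updates $h_k(D_k,\widetilde w^t)$.

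**Remark (Local state).** The pseudocode of HWS lets clients retain a local model between rounds. For $q=m$, that model is determined by the client's data, its seeds and the broadcasts, so (3) includes it. For $q<m$, it also depends on past selections. Such dependence lies outside the mechanism of their Theorem 1, and we make no claim about it.

### 4.2 Privacy Analysis

**Theorem 1.** *The mechanism $\mathcal M^{1:T}$ is $(\epsilon,\delta)$-DP in each of the following cases:*

$$
\text{(a)}\quad \epsilon\le p^2T\ \text{ and }\ \sigma\ge\frac{\gamma\sqrt{48T(\Lambda+\epsilon)}}{\epsilon m};
\qquad
\text{(b)}\quad q=m\ \text{ and }\ \sigma\ge\frac{2\gamma\sqrt{T(2\Lambda+\epsilon)}}{\epsilon m}.
$$

*In particular, if $\epsilon\le2\Lambda$, it suffices to take $\sigma\ge12\gamma\sqrt{T\Lambda}/(\epsilon m)$ in (a) and $\sigma\ge4\gamma\sqrt{T\Lambda}/(\epsilon m)$ in (b).*

The guarantee for personalized models (HWS, Corollary 2) follows.

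**Corollary 2.** *In either case of Theorem 1, and for any local procedures $h_k'$, the algorithm that gives client $k$ the model $h'_k(D_k,\mathcal M^{1:T}(D))$ is $(\epsilon,\delta)$-billboard private.*

The condition $\epsilon\le2\Lambda$ is already implicit in the proof of HWS for $q=m$, which uses $\Lambda/(\alpha-1)\le\epsilon/2$ with $\alpha=4\Lambda/\epsilon>1$. The next result shows that some such condition is unavoidable at every sampling rate.

**Proposition 3.** *Let $pT\ge8$, $\delta\le1/8$ and $\sigma=c_2\gamma\sqrt{T\Lambda}/(\epsilon m)$. There are local updates, each depending only on the client's data, for which even the final broadcast is $(\epsilon,\delta)$-DP only if $\epsilon\le(8c_2^2+1)\Lambda$.*

Taking $\epsilon$ above this threshold and then $T$ large refutes the unrestricted form of (1), whatever $c_1$ and $c_2$ are. Conversely, Theorem 1(a) gives (1) with $c_1=1$ whenever $\epsilon\le(c_2^2/48-1)\Lambda$. So for each $c_2\ge12$, we recover the largest possible range of $\epsilon/\Lambda$ up to a universal factor.

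### 4.3 Convergence Analysis

We use the recursion analyzed in the convergence proofs of HWS. Now $t$ counts local steps, and $T$ is a positive multiple of the synchronization period $E$:

$$
w_k^{t+1}=w_k^t-\eta I_k^t\nabla f_k(w_k^t;\widetilde w^t),
\qquad \widetilde w^{t+1}=\widetilde w^t\ \text{ unless } E\mid t+1 .
$$

The initial models are fixed, and the selection indicator $I_k^t\in\{0,1\}$ has conditional mean $p$ given the past. Losses are nonnegative, which HWS use when they bound the regularizer by $f_k$. Following them, put

$$
B_t=\max_kf_k(w_k^t;\widetilde w^t),\qquad B=\max_{t\le T}B_t,\qquad f_k^*=\inf_{w,\widetilde w}f_k(w;\widetilde w).
$$

**Theorem 4 (Nonconvex loss).** *If each $f_k$ is $(L+\lambda)$-smooth in $w$ and $0<\eta(L+\lambda)\le3/2$, then*

$$
\frac1{mT}\sum_{t=0}^{T-1}\sum_{k=1}^m\mathbb E\|\nabla f_k(w_k^t;\widetilde w^t)\|^2
\le\frac4{p\eta T}\left(\frac1m\sum_{k=1}^m\big(f_k(w_k^0;\widetilde w^0)-f_k^*\big)+\sum_{r=1}^{T/E}\mathbb EB_{rE}\right).
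$$

HWS choose $\eta=1/(pL+(p+1/p)\lambda)$, for which $4/(p\eta)=4(L+\lambda+\lambda/p^2)$. This gives the formal version of their Theorem 3, in expectation and without its remaining nonnegative terms. Their step size satisfies our restriction whenever $p\ge2/3$. For small $p$ it may not, and their bound can then fail (Appendix A.2).

**Theorem 5 (The bound for strongly convex loss).** *Let $F^*\ge0$ and $\Delta_t=\sum_kf_k(w_k^t;\widetilde w^t)-F^*$. On every run, and for every $X\ge mB$,*

$$
\Delta_T\le2^{-T}(\Delta_0-X)+\frac X{1-2^{-E}}.
$$

Take $F^*$ to be the total objective at the optimum. The two bounds in the formal version of HWS's Theorem 5 are then the choices $X=m\big(B+d\lambda\sigma^2+2\sigma\sqrt{2d\lambda B}\big)$ and $X=O(mB)+\Lambda/\epsilon^2$.

**Remark (The role of $B$).** The absence of $\sigma$ from these theorems does not mean that noise is harmless, because $B$ depends on the noisy trajectory. Indeed, Theorem 5 follows from the definition of $B$ and uses no convexity.

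## 5 Conclusion and Future Work

In this work, we proved the privacy guarantee of PMTL by comparing consecutive moments of a likelihood ratio. The argument gives explicit constants for the fixed-size sampling that the mechanism uses. We also shortened the convergence proofs and identified two restrictions missing from the printed statements. Natural next steps are to treat persistent local state under fixed-size sampling, and to find utility bounds that do not involve $B$.

## A Appendix

### A.1 Privacy Analysis: Proofs of Theorem 1, Corollary 2 and Proposition 3

Let $\phi_u$ denote the density of $\mathcal N(u,I_d)$. We first bound the cost of one round.

**Lemma 1.** *Let $0<p\le1$, and suppose the triangle $K=\operatorname{conv}\{0,a,b\}\subset\mathbb R^d$ has diameter at most $s$. Put*

$$
P=(1-p)\phi_0+p\phi_a,\qquad Q=(1-p)\phi_0+p\phi_b,\qquad A_n=\int P\,(P/Q)^n .
$$

*Then $A_n\le\exp\big(3n(n+1)p^2s^2\big)$ for every integer $n\ge1$ with $ns^2\le1/6$.*

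*Proof.* Let $g=\log(P/Q)$. Since $\nabla\phi_u(x)=(u-x)\phi_u(x)$,

$$
\nabla g=\pi_aa-\pi_bb,\qquad\text{where }\ \pi_a=\frac{p\phi_a}P\le1,\quad \pi_b=\frac{p\phi_b}Q\le1 .
$$

Both $\pi_aa$ and $\pi_bb$ lie in $\max(\pi_a,\pi_b)K$, so $\|\nabla g\|\le s\max(\pi_a,\pi_b)$. Also $P\ge\min(\phi_0,\phi_a)$ gives $\pi_a\le p\max(1,\phi_a/\phi_0)$, and likewise for $\pi_b$. Hence

$$
\|\nabla g\|\le s
\qquad\text{and}\qquad
\|\nabla g\|\le ps\sum_{v\in\{0,a,b\}}\frac{\phi_v}{\phi_0}. \tag{4}
$$

Define $J(u)=\int\phi_ue^{ng}=\mathbb E\,e^{ng(Z+u)}$, where $Z\sim\mathcal N(0,I_d)$. Since $g$ is smooth and Lipschitz, $J$ is finite and may be differentiated under the expectation. From $A_n=\int Pe^{ng}$ and $A_{n-1}=\int Qe^{ng}$ we get

$$
A_n=(1-p)J(0)+pJ(a),\qquad A_{n-1}=(1-p)J(0)+pJ(b). \tag{5}
$$

For $u,v\in K$, the point $u+v$ is within distance $2s$ of both $0$ and $b$. The first bound in (4) therefore gives

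$$
J(u+v)\le e^{2ns^2}\min\big(J(0),J(b)\big)\le e^{2ns^2}A_{n-1}.
$$

Now use the second bound in (4), the identity $\phi_u\phi_v/\phi_0=e^{\langle u,v\rangle}\phi_{u+v}$, and $\langle u,v\rangle\le s^2\le ns^2$. For every $u\in K$,

$$
\|\nabla J(u)\|\le n\int\phi_ue^{ng}\|\nabla g\|
\le nps\sum_{v\in\{0,a,b\}}e^{\langle u,v\rangle}J(u+v)
\le3e^{3ns^2}nps\,A_{n-1}.
$$

Here $3e^{3ns^2}\le3\sqrt e<6$. By (5) and the mean value theorem on the segment from $b$ to $a$,

$$
A_n-A_{n-1}=p\big(J(a)-J(b)\big)\le6np^2s^2A_{n-1}.
$$

Thus $A_n\le e^{6np^2s^2}A_{n-1}$. The same holds for each smaller positive integer, and $A_0=1$. Multiplying these inequalities proves the lemma. ∎

*Proof of Theorem 1.* Fix $i$-neighbors $D,D'$ and set $s=2\gamma/(q\sigma)$.

**One round.** For $q<m$, generate $S_t$ as follows. Draw a uniform $q$-subset $V_t\subseteq[m]\setminus\{i\}$ and a uniform $j_t\in V_t$. Then, independently with probability $p$, replace $j_t$ by $i$. The result contains $i$ with probability $q/m$, and it is uniform both given that it contains $i$ and given that it does not. It is therefore a uniform $q$-subset of $[m]$.

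Condition on all pairs $(V_t,j_t)$ and all local seeds. Their law does not depend on the data, and (2) is preserved by averaging, so it suffices to prove (2) conditionally.

Given the broadcasts up to time $t$, let $v_k$ and $v_k'$ be the clipped updates under $D$ and $D'$. They agree for $k\ne i$. In the coordinate

$$
x_t=\frac1\sigma\Big(\widetilde w^{t+1}-\widetilde w^t-\frac1q\sum_{k\in V_t}v_k\Big),
$$

the next broadcast has densities $P_t$ under $D$ and $Q_t$ under $D'$ of the form in Lemma 1, with

$$
a=\frac{v_i-v_{j_t}}{q\sigma},\qquad b=\frac{v_i'-v_{j_t}}{q\sigma}.
$$

All updates have norm at most $\gamma$, so $\|a\|,\|b\|,\|a-b\|\le s$. For $q=m$, the same description holds with $p=1$, $V_t=[m]\setminus\{i\}$ and $v_{j_t}$ replaced by $0$.

**All rounds.** The likelihood ratio of the transcript is $R=\prod_tP_t(x_t)/Q_t(x_t)$. If each factor has conditional $n$-th moment at most $A$ under $D$, then integrating from the last round backwards gives $\mathbb E_DR^n\le A^T$. We will use this to find $n\ge2\Lambda/\epsilon$ with

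$$
\mathbb E_DR^n\le e^{n\epsilon/2}. \tag{6}
$$

This suffices. Markov's inequality gives $\Pr_D(R>e^\epsilon)\le e^{-n\epsilon/2}\le\delta$, while every event $\mathcal E$ satisfies $\Pr_D(\mathcal E,\,R\le e^\epsilon)\le e^\epsilon\Pr_{D'}(\mathcal E)$. Adding the two bounds yields (2).

**Case (a).** Take $n=\lceil2\Lambda/\epsilon\rceil$, so that $n+1\le2(\Lambda+\epsilon)/\epsilon$. By the assumption on $\sigma$,

$$
(n+1)Tp^2s^2=(n+1)\frac{4\gamma^2T}{m^2\sigma^2}\le\frac{(n+1)\epsilon^2}{12(\Lambda+\epsilon)}\le\frac\epsilon6 .
$$

Since $\epsilon\le p^2T$, this implies $ns^2\le1/6$. Lemma 1 then gives $\mathbb E_DR^n\le\exp(3n(n+1)Tp^2s^2)\le e^{n\epsilon/2}$, which is (6).

**Case (b).** Take the real number $n=2\Lambda/\epsilon$. Completing the square gives $\int\phi_a(\phi_a/\phi_b)^n=\exp(n(n+1)\|a-b\|^2/2)$. The assumption on $\sigma$ says exactly that $(n+1)Ts^2\le\epsilon$, and (6) follows.

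Finally, if $\epsilon\le2\Lambda$, then $48(\Lambda+\epsilon)\le144\Lambda$ and $2\Lambda+\epsilon\le4\Lambda$. This gives the constants $12$ and $4$. ∎

*Proof of Corollary 2.* Fix $i$-neighbors and condition on any fresh randomness used by the $h_k'$. The outputs of the clients $k\ne i$ are the same function of the transcript under $D$ and $D'$. Apply Theorem 1 to the preimage of an event under this function. ∎

*Proof of Proposition 3.* Let $d=1$ and $\widetilde w^0=0$. Under $D$, client 1 always sends $\gamma$ and all others send $0$. Under $D'$, every client sends $0$. The final broadcasts are $\gamma N/q+G$ and $G$ respectively, where $N\sim\mathrm{Bin}(T,p)$ and $G\sim\mathcal N(0,T\sigma^2)$ are independent.

Chebyshev's inequality gives $\Pr(N<pT/2)\le4/(pT)\le1/2$. So the event $\{\widetilde w^T\ge\gamma T/(2m)\}$ has probability at least $1/4$ under $D$. Under $D'$, the Gaussian tail bound makes its probability at most

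$$
\exp\Big(-\frac{\gamma^2T}{8m^2\sigma^2}\Big)=\exp\Big(-\frac{\epsilon^2}{8c_2^2\Lambda}\Big).
$$

Since $\delta\le1/8$, inequality (2) forces $\epsilon^2/(8c_2^2\Lambda)\le\epsilon+\log8\le\epsilon+\Lambda$. With $y=\epsilon/\Lambda$, this gives $y-1\le y^2/(y+1)\le8c_2^2$. ∎

### A.2 Convergence Analysis (Nonconvex)

*Proof of Theorem 4.* Smoothness, $(I_k^t)^2=I_k^t$ and $1-\eta(L+\lambda)/2\ge1/4$ give the usual descent inequality

$$
f_k(w_k^{t+1};\widetilde w^t)\le f_k(w_k^t;\widetilde w^t)-\frac\eta4I_k^t\|\nabla f_k(w_k^t;\widetilde w^t)\|^2 .
$$

Replacing $\widetilde w^t$ by $\widetilde w^{t+1}$ on the left changes nothing unless $E\mid t+1$. In that case the increase is at most $B_{t+1}$, because the old value is nonnegative and the new one is at most $B_{t+1}$. Telescoping yields

$$
\frac\eta4\sum_{t=0}^{T-1}I_k^t\|\nabla f_k(w_k^t;\widetilde w^t)\|^2\le f_k(w_k^0;\widetilde w^0)-f_k^*+\sum_{r=1}^{T/E}B_{rE}.
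$$

Taking expectations replaces $I_k^t$ by $p$. Average over $k$ and divide by $p\eta T/4$. ∎

**A step-size restriction is needed.** Take $d=1$, $m=4$, $q=1$, $\lambda=1$, $\gamma=16$, $\sigma=0$, $T=E$ and $l_k(w)=15w^2/2$, so that $L=15$. Start two clients at $1$ and two at $-1$, with $\widetilde w^0=0$. The step size of HWS is $\eta=1/8$, so each local step maps $w$ to $-w$. Every squared gradient before time $T$ therefore equals $256$. Updates have size at most $2$, so $|\widetilde w^T|\le2$ and $B\le12$. Their upper bound is then $O(1/E)$, which is below $256$ for large $E$.

### A.3 Convergence Analysis (Convex)

*Proof of Theorem 5.* By the definition of $B$, we have $\Delta_T\le X-F^*$. Nonnegativity gives $-F^*\le-2^{-T}F^*\le2^{-T}\Delta_0$. Hence

$$
\Delta_T\le X+2^{-T}\Delta_0=2^{-T}(\Delta_0-X)+(1+2^{-T})X .
$$

Since $T\ge E$, we have $1+2^{-T}\le1+2^{-E}\le(1-2^{-E})^{-1}$, and the claim follows. ∎
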